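# Diagonal Methods for Bilevel Optimization without Inner Minimizers: Selection at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the diagonal proximal-gradient method and its accelerated variant compute on logistic and softmax regression problems whose infimum is not attained. Let the regularization parameter decay like $ck^{-\delta}$, and let $\eta\in\{1,2\}$ be the order of the method. For $\delta=\eta$ and a norm-like outer function, the iterates converge in direction to the solution of an elastic-net problem, whose weight depends on $c$, the step size and the damping. For $\delta<\eta$ and a polyhedral outer function, they select a maximum-margin solution by a lexicographic rule truncated at the level $\eta/\delta$. This solution can differ from the limit direction of the Tikhonov path. In the polyhedral case, our expansions hold for every data set, with the optimal remainder $\mathcal O(\ln\ln k)$. For a suitable non-polyhedral norm on $\mathbb R^3$, the direction fails to converge for every $\delta<\eta$.

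## 1 Introduction

A simple bilevel program asks for the best minimizer of an inner function, as judged by an outer function:
$$\min\ H(x):=h(x)+\hat h(x)\quad\text{subject to}\quad x\in\operatorname{argmin}F,\qquad F:=f+\hat f. \tag{1}$$
All four functions are convex on a real Hilbert space $\mathcal H$. The functions $\hat f,\hat h$ are proper and lower semicontinuous, and $\nabla f,\nabla h$ are Lipschitz continuous with constants $L_{\nabla f},L_{\nabla h}$.

Diagonal methods take one step on $\Psi_k:=F+\varepsilon_kH$ and then lower $\varepsilon_k$. They go back to Cabot [7] and Solodov [22], their continuous-time theory to Attouch and Czarnecki [3], and their FISTA-type acceleration to Merchav, Sabach and Teboulle [15]. Boţ, Chenchene, Csetnek and Hulett [5] gave a joint analysis of two instances of the scheme
$$y_k:=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}:=\operatorname{prox}_{s(\hat f+\varepsilon_k\hat h)}\big(y_k-s\nabla f(y_k)-s\varepsilon_k\nabla h(y_k)\big), \tag{2}$$
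where $\varepsilon_k:=c(k+\beta)^{-\delta}$ and $c,\beta,\delta>0$. We attach an order $\eta$ and a constant $\mu$ to each instance.

| Method | Momentum | Step size | $\eta$ | $\mu$ |
|---|---|---|---|---|
| Algorithm 1 | $\alpha_k=0$ | $0<s<2/L_{\nabla f}$ | $1$ | $1/s$ |
| Algorithm 2 | $\alpha_k=1-\frac{\alpha}{k+\gamma+1}$, with $\alpha>3$, $\gamma\ge0$ | $0<s<1/L_{\nabla f}$ | $2$ | $(\alpha-1)/s$ |

Under a qualification condition, [5] proves weak convergence to a solution of (1) for every $c>0$. The result covers $\delta=\eta$ under the Attouch–Czarnecki condition, and a range of $\delta<\eta$ under Hölderian growth.

The second experiment in [5] minimizes the $\ell^1$ norm over the minimizers of a logistic loss, with 455 samples in dimension 5456. Such data are typically separable. Linearly independent feature vectors are separable under any labelling, and the data set in question is documented as separable already in its 30 original features [27]. For separable data the loss has no minimizer, so (1) is infeasible. The algorithms nevertheless produce classifiers, which depend only on the direction of $x_k$. *Which classifier do they select?*

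### 1.1 Contribution

Let $(a_i)_{i\in I}$ be finitely many vectors in $\mathcal H$, let $\mathcal B$ be a partition of $I$ into $n$ blocks, and consider
$$F(x)=f(x)=\frac1n\sum_{B\in\mathcal B}\ln\Big(1+\sum_{i\in B}e^{-\langle a_i,x\rangle}\Big). \tag{3}$$
Singleton blocks give logistic regression, and general blocks cover softmax regression. We call the numbers $\langle a_i,u\rangle$ the *margins* of $u$.

Let $I_+$ be the set of indices $i$ for which some $u$ with only nonnegative margins has $\langle a_i,u\rangle>0$, and let $I_0:=I\setminus I_+$. Then $F$ has no minimizer exactly when $I_+\neq\emptyset$ (Lemma A.1), which we assume whenever we use (3). Separable data correspond to $I_0=\emptyset$. The feasible set of (1) is replaced by
$$K:=\{u:\ \langle a_i,u\rangle\ge1\ \text{ for } i\in I_+,\quad\langle a_i,u\rangle=0\ \text{ for } i\in I_0\}. \tag{4}$$

Suppose that $H$ differs by a bounded amount from a continuous sublinear function $N\ge0$, for instance a norm. Set
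$$N_*:=\inf_KN,\qquad S:=\operatorname*{argmin}_KN,\qquad w_\kappa:=\operatorname*{argmin}_{u\in K}\ \tfrac12\|u\|^2+\kappa N(u)\quad\text{for }\kappa\ge0. \tag{5}$$
Thus $S$ consists of the maximum-margin solutions for $N$, and $w_0$ is the Euclidean maximum-margin solution. For $N=\|\cdot\|_1$, the last objective is the elastic net [28].

For polyhedral $N$ and $\rho>1$, list the *truncated margins* $\min\{\langle a_i,u\rangle,\rho\}$, $i\in I_+$, in nondecreasing order. Let $S_\rho$ be the set of those $u\in S$ whose list is lexicographically largest, and let $\hat w_\rho$ be the element of $S_\rho$ of minimal norm.

Theorems 3.1 and 4.3 give the following answer, for both algorithms and all starting points.

- **Case $\delta>\eta$:** $x_k/\ln k\to\eta w_0$, so the outer function does not affect the limit.
- **Case $\delta=\eta$:** $x_k/\ln k\to\eta w_\kappa$, where
$$\text{Algorithm 1: }\ \kappa=cs,\qquad\qquad\text{Algorithm 2: }\ \kappa=\frac{cs}{2(\alpha-1)}.$$
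- **Case $\delta<\eta$:** If $H$ is polyhedral, then $x_k/\ln k\to\delta\hat w_{\eta/\delta}$.

For polyhedral $H$, the error is $\mathcal O(\ln\ln k/\ln k)$ in all three cases. Section 5 shows that this rate is optimal, and that polyhedrality cannot be dropped in the third case.

### 1.2 Relation to previous work

The analyses of diagonal methods in [5, 14, 15, 21], and the extension to monotone inclusions in [6], concern inner problems that have solutions. The same holds for the homotopy method for the hinge loss in [16].

Without an outer function, the question is that of *implicit bias*. Soudry et al. [23] proved $x_k=\ln(k)w_0+\mathcal O(\ln\ln k)$ for gradient descent on separable data. Ji and Telgarsky [13] treated nonseparable data. The partition $I_0\cup I_+$ and the use of comparison points on a ray are taken from their work; see also [1]. Constant momentum is studied in [24], Nesterov's method with normalized steps in [25], and Nesterov's method for functions unbounded below in [19]. Our case $\delta>\eta$ has the familiar Euclidean limit and is included for completeness.

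For exact minimizers of the regularized problem, convergence to $S$ is due to Rosset, Zhu and Hastie [18]. They also anticipated the untruncated lexicographic rule, which was established by Nacson et al. [17]. That rule appears earlier for the exponential penalty in linear programming [8]. Unregularized gradient descent has the same limit direction as the Euclidean regularization path [12].

These works treat the bias of the algorithm and that of the regularizer separately, whereas both act when $\delta\le\eta$. To our knowledge, the elastic-net limit, the truncated rule and the nonconvergence example are new, even for Algorithm 1.

Our proofs combine the FISTA energy [4] and its perturbation analysis [20] with a moving reference point, a device used in [2, 23]. The absorption of a term without sign in Theorem 3.1 adapts the way the Attouch–Czarnecki condition is used in [5].

### 1.3 Preliminaries and notation

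We write
$$\Delta:=F-\inf F,\qquad\sigma:=\min\{\delta,\eta\},\qquad\tau_k:=\ln(k+\beta).$$
The letter $C$ denotes positive constants that may change from line to line. Estimates involving $k$ are meant for all $k\ge k_0$, with $k_0$ large enough. Neither $C$ nor $k_0$ depends on the free vector variable in an estimate.

Theorem 3.1 applies to any composite inner function with the following geometry, which takes the place of Hölderian growth.

**Assumption 1 (Error bound at infinity).** We have $\inf F>-\infty$. There are a nonempty closed convex set $K$ with $0\notin K$, a point $\bar x$ and a constant $C_F$ such that, for all $\tau\ge1$, $u\in K$ and $x\in\mathcal H$,
$$\Delta(\bar x+\tau u)\le C_Fe^{-\tau}\qquad\text{and}\qquad\operatorname{dist}(x,\tau K)\le C_F\big(1+e^\tau\Delta(x)\big). \tag{6}$$

By Lemma A.1, the function (3) satisfies this assumption with the set (4). A lower semicontinuous convex function that is bounded above on a half-line is nonincreasing in that direction. Hence (6) implies
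$$F(x+tu)\le F(x)\qquad\text{for all }x\in\mathcal H,\ u\in K,\ t\ge0. \tag{7}$$

**Assumption 2 (Norm-like outer function).** There are a continuous sublinear function $N:\mathcal H\to[0,+\infty)$ and a constant $C_H$ with $|H-N|\le C_H$.

This covers continuous seminorms, their translates and their Moreau envelopes. It also covers every *polyhedral* $H$, by which we mean a function that is bounded below and has the form $H=\max_{j\in J}H_j$, with $J$ finite and $H_j=\langle p_j,\cdot\rangle+c_j$. In that case $N=\max_j\langle p_j,\cdot\rangle$.

For polyhedral $H$ and the set (4), both $S$ and $S_\rho$ are nonempty polyhedra. Indeed, $S$ is the solution set of a feasible linear program with finite value. We obtain $S_\rho$ from it by successively maximizing the sum of the $m$ smallest truncated margins, for $m=1,2,\dots$. Each of these sums is concave, piecewise affine and bounded above. So $\hat w_\rho$ is well defined.

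Finally, put $G_k:=(y_k-x_{k+1})/s$ and $L_k:=L_{\nabla f}+\varepsilon_kL_{\nabla h}$. We use the standard proximal-gradient inequality (see [5, Lemma A.2]) in the form
$$\Psi_k(x_{k+1})\le\Psi_k(x)+\langle G_k,x_{k+1}-x\rangle+\frac{s^2L_k}2\|G_k\|^2\qquad\text{for all }x\in\mathcal H. \tag{8}$$

### 1.4 The common mechanism in first and second order

The following computation is only a motivation. Take $s=1$ and the curve $x(t)=\ln(t)w$. Then $\dot x=w/t$ and $\ddot x+\frac\alpha t\dot x=(\alpha-1)w/t^2$. For the continuous-time model of either algorithm, following this curve therefore requires the force $\mu t^{-\eta}w$. A norm-like regularizer exerts a force of order $t^{-\delta}$, and a sample with margin $\theta=\langle a_i,w\rangle$ exerts a force of order $t^{-\theta}$.

The first two forces are comparable when $\delta=\eta$, which produces the elastic net. Samples with $\theta>\eta$ are too weak to change the direction, which produces the truncation.

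## 2 An energy estimate in a moving frame

Set $\lambda:=\alpha-1$ for Algorithm 2, and $\lambda:=3$, $\gamma:=0$ for Algorithm 1. In both cases $\lambda>2$. With $t_k:=(k+\gamma)/\lambda$ and $\omega_k:=1-1/t_{k+1}$, we have
$$\omega_k\,\frac{t_{k+1}^\eta}{t_k^\eta}=1-\frac{\lambda-\eta}k+\mathcal O(k^{-2}). \tag{9}$$
Given reference points $z_k$, vectors $g_k$ and real numbers $\psi_k$, define
$$\begin{aligned}
m_k&:=\tfrac1s\big(z_{k+1}-z_k-\alpha_k(z_k-z_{k-1})\big),& e_k&:=m_k+g_k,\\
D_k(u)&:=\Psi_k(z_{k+1}+u)-\langle g_k,u\rangle-\psi_k,\qquad& u_k&:=x_k-z_k.
\end{aligned} \tag{10}$$

**Lemma 2.1.** *Suppose that $\|m_k\|+\|g_k\|=\mathcal O(k^{-\eta})$, that $D_k\ge0$, and that for some numbers $b_k\ge0$,*
$$t_{k+1}^\eta D_k(\omega_ku)\le t_k^\eta D_{k-1}(u)+b_k\qquad\text{for all }u\in\mathcal H. \tag{11}$$
*Then*
$$k^\eta D_{k-1}(u_k)+\|u_k\|^2\le C\bigg[1+\sum_{j=k_0}^{k-1}(b_j+j^{-\eta})+\Big(\sum_{j=k_0}^{k-1}j^{\eta-1}\|e_j\|\Big)^2\bigg]. \tag{12}$$

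*Proof.* Put $\tilde G_k:=G_k+m_k$. Then $G_k-g_k=\tilde G_k-e_k$ and
$$u_{k+1}=u_k+\alpha_k(u_k-u_{k-1})-s\tilde G_k. \tag{13}$$
Fix $\ell$ with $sL_{\nabla f}<\ell<2/\eta$. Young's inequality gives $sL_k\|G_k\|^2\le\ell\|\tilde G_k\|^2+Ck^{-2\eta}$. Hence (8) with $x=z_{k+1}+\omega_ku_k$ yields
$$D_k(u_{k+1})\le D_k(\omega_ku_k)+\langle\tilde G_k-e_k,u_{k+1}-\omega_ku_k\rangle+\frac{s\ell}2\|\tilde G_k\|^2+Ck^{-2\eta}. \tag{14}$$
Let $v_k:=u_k$ if $\eta=1$, and $v_k:=t_ku_k-(t_k-1)u_{k-1}$ if $\eta=2$. The energy
$$E_k:=t_k^\eta D_{k-1}(u_k)+\frac1{2s}\|v_k\|^2$$
is finite and nonnegative. We claim that
$$E_{k+1}-E_k\le b_k+Ck^{-\eta}+t_{k+1}^{\eta-1}\|e_k\|\,\|v_{k+1}\|. \tag{15}$$

For $\eta=1$, equation (13) gives
$$t_{k+1}(u_{k+1}-\omega_ku_k)=u_{k+1}-s(t_{k+1}-1)\tilde G_k,\qquad\langle\tilde G_k,u_{k+1}\rangle=\frac{\|u_k\|^2-\|u_{k+1}\|^2}{2s}-\frac s2\|\tilde G_k\|^2.$$
Multiplying (14) by $t_{k+1}$ and using (11), we obtain
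$$E_{k+1}-E_k\le b_k+\frac Ck-\langle e_k,u_{k+1}\rangle-s\Big[\big(1-\tfrac\ell2\big)t_{k+1}-\tfrac12\Big]\|\tilde G_k\|^2+s(t_{k+1}-1)\langle e_k,\tilde G_k\rangle.$$
Since $\ell<2$, the last two terms add up to at most $Ck\|e_k\|^2\le C/k$. This gives (15).

For $\eta=2$, we have $t_{k+1}(u_{k+1}-\omega_ku_k)=v_{k+1}$ and $\alpha_kt_{k+1}=t_k-1$. So (13) gives $v_{k+1}=v_k-st_{k+1}\tilde G_k$, and therefore
$$t_{k+1}\langle\tilde G_k,v_{k+1}\rangle=\frac{\|v_k\|^2-\|v_{k+1}\|^2}{2s}-\frac s2t_{k+1}^2\|\tilde G_k\|^2.$$
Multiplying (14) by $t_{k+1}^2$ and using (11) and $\ell<1$ gives (15) again.

Let $\Sigma_1,\Sigma_2$ be the two sums in (12), and let $\bar E_k:=\max_{k_0\le j\le k}E_j$. Summing (15) gives $\bar E_k\le C(1+\Sigma_1+\Sigma_2\bar E_k^{1/2})$, so $\bar E_k\le C(1+\Sigma_1+\Sigma_2^2)$. Finally, for $\eta=2$, the vector $u_k$ is a convex combination of $u_{k-1}$ and $v_k$. Thus $\|u_k\|^2\le\max\{\|u_{k_0}\|^2,2s\bar E_k\}$ in both cases. ∎

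**Remark 2.2.** Put $\zeta_k:=z_k+t_{k+1}(z_{k+1}-z_k)$, so that $z_{k+1}+\omega_ku=\omega_k(z_k+u)+(1-\omega_k)\zeta_k$. If $R\ge0$ is convex and $0\le\pi_k\le\pi_{k-1}$, then (9) gives
$$t_{k+1}^\eta\pi_kR(z_{k+1}+\omega_ku)\le t_k^\eta\pi_{k-1}R(z_k+u)+t_{k+1}^{\eta-1}\pi_kR(\zeta_k). \tag{16}$$
We will use this to verify (11) for the terms that come from $H$.

## 3 Norm-like outer functions

We first let the reference point move along a ray.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and define $N_*$, $S$ and $w_\kappa$ by (5). Let $(x_k)$ be generated by Algorithm 1 or Algorithm 2.*

- *Case $\delta\ge\eta$: Put $\kappa:=0$ if $\delta>\eta$, and $\kappa:=c/(\eta\mu)$ if $\delta=\eta$. Then*
$$\|x_k-\eta\ln(k)w_\kappa\|=\mathcal O(\sqrt{\ln k})\qquad\text{and}\qquad\Delta(x_k)=\mathcal O(k^{-\eta}\ln k).$$
- *Case $\delta<\eta$: If $S\ne\emptyset$, then*
$$\Delta(x_k)=\mathcal O(k^{-\delta}),\qquad H(x_k)=\delta N_*\ln k+\mathcal O(1),\qquad\operatorname{dist}(x_k,\delta\ln(k)K)=\mathcal O(1).$$
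*Every weak sequential cluster point of $x_k/(\delta\ln k)$ belongs to $S$. If in addition $N_*>0$, then $\liminf_kk^\delta\Delta(x_k)>0$.*

*Proof.* Let $\bar w:=w_\kappa$ if $\delta\ge\eta$, and let $\bar w\in S$ otherwise. Put $w:=\sigma\bar w$. Since $N$ is continuous, the optimality condition for (5) says that $\bar w$ minimizes $\langle\xi,\cdot\rangle$ over $K$, where
$$\xi:=cp+\mu w\quad\text{if }\delta\ge\eta,\qquad\qquad\xi:=cp\quad\text{if }\delta<\eta.$$
Here $p$ is a suitable element of $\partial N(\bar w)$ if $\delta\le\eta$, and $p:=0$ if $\delta>\eta$. In all cases $\langle p,\cdot\rangle\le N$, with equality at $w$ when $\delta\le\eta$. Define
$$\nu_k:=(k+\beta)^{-\sigma},\qquad z_{k+1}:=\bar x+\tau_kw,\qquad g_k:=\varepsilon_kp-\nu_k\xi.$$
Then $g_k=-\mu\nu_kw$ if $\delta\ge\eta$, and $g_k=0$ otherwise. Taylor expansion gives $m_k=\mu k^{-\eta}w+\mathcal O(k^{-\eta-1})$. Therefore
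$$\|e_k\|=\mathcal O(k^{-\eta-1})\quad\text{if }\delta\ge\eta,\qquad\qquad\|e_k\|=\mathcal O(k^{-\eta})\quad\text{if }\delta<\eta. \tag{17}$$

*A lower bound.* For every $M>0$ there is $C_M\ge0$ such that
$$-M\nu_k\langle\xi,u\rangle\le\Delta(z_{k+1}+u)+C_M\nu_k\qquad\text{for all }u\in\mathcal H. \tag{18}$$
To see this, note that $\langle\xi,x\rangle\ge\tau\langle\xi,\bar w\rangle-\|\xi\|\operatorname{dist}(x,\tau K)$. Take $x=z_{k+1}+u$ and $\tau=\sigma\tau_k-a$ with a constant $a$. By (6),
$$-\langle\xi,u\rangle\le\langle\xi,\bar x+a\bar w\rangle+C_F\|\xi\|\big(1+e^{-a}\nu_k^{-1}\Delta(z_{k+1}+u)\big).$$
Choosing $a$ with $MC_F\|\xi\|e^{-a}\le1$ proves (18).

Consequently, the convex functions
$$A_k(u):=\Delta(z_{k+1}+u)+\nu_k\big(\langle\xi,u\rangle+C_1\big),\qquad R(x):=H(x)-\langle p,x\rangle+C_H$$
are nonnegative, and $D_k(u):=A_k(u)+\varepsilon_kR(z_{k+1}+u)$ has the form (10). Using (18) with $M+1$ in place of $M$, we get
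$$-M\nu_k\langle\xi,u\rangle\le A_k(u)+C_{M+1}\nu_k. \tag{19}$$
Taking $M=1$ and noting that $\nu_k\langle\xi,u\rangle\le A_k(u)$, we also get
$$\Delta(z_{k+1}+u)+\nu_k|\langle\xi,u\rangle|\le C\big(A_k(u)+\nu_k\big). \tag{20}$$

*Verification of (11).* Fix $M>\sigma/(\lambda-\eta)$. By (7) and (19),
$$A_k(u)\le A_{k-1}(u)-(\nu_{k-1}-\nu_k)\langle\xi,u\rangle\le\Big(1+\frac\sigma{Mk}+\frac C{k^2}\Big)A_{k-1}(u)+Ck^{-\sigma-1}.$$
Moreover, $A_k(0)\le C\nu_k$ by (6). Convexity and (9) now give
$$t_{k+1}^\eta A_k(\omega_ku)\le t_{k+1}^\eta\omega_kA_k(u)+t_{k+1}^{\eta-1}A_k(0)\le t_k^\eta A_{k-1}(u)+Ck^{\eta-1-\sigma}.$$
Since $\zeta_k=\tau_kw+\mathcal O(1)$, we have $R(\zeta_k)=\mathcal O(1)$ if $\delta\le\eta$, and $R(\zeta_k)=\mathcal O(\ln k)$ if $\delta>\eta$. In both cases $\varepsilon_kR(\zeta_k)=\mathcal O(k^{-\sigma})$. By (16), condition (11) holds with $b_k=Ck^{\eta-1-\sigma}$.

*Case $\delta\ge\eta$.* By (17), the right-hand side of (12) is $\mathcal O(\ln k)$. This bounds $\|x_k-z_k\|^2$, and (20) gives the bound on $\Delta(x_k)$.

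*Case $\delta<\eta$.* The right-hand side of (12) is now $\mathcal O(k^{\eta-\delta})$, so $D_{k-1}(u_k)=\mathcal O(k^{-\delta})$. Hence $R(x_k)=\mathcal O(1)$, while (20) gives $\Delta(x_k)=\mathcal O(k^{-\delta})$ and $\langle p,u_k\rangle=\mathcal O(1)$. It follows that
$$H(x_k)=\langle p,z_k\rangle+\mathcal O(1)=\delta N_*\ln k+\mathcal O(1).$$
The distance estimate follows from (6) with $\tau=\delta\ln k$. The statement on cluster points follows from the weak lower semicontinuity of $N$ and of $\operatorname{dist}(\cdot,K)$.

Finally, $N$ is Lipschitz continuous, so $\tau N_*\le N(x_k)+C\operatorname{dist}(x_k,\tau K)$. With $\tau=\delta\ln k+a$, (6) gives $aN_*\le C+Ce^ak^\delta\Delta(x_k)$, where $C$ is independent of $a\ge0$. If $N_*>0$, any fixed $a>C/N_*$ yields the lower bound. ∎

## 4 Polyhedral outer functions

In this section, $F$ is given by (3) and $H$ is polyhedral. Let $\bar w:=w_\kappa$ as in Theorem 3.1 if $\delta\ge\eta$, and let $\bar w:=\hat w_{\eta/\delta}$ if $\delta<\eta$. Put $w:=\sigma\bar w$.

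A ray is too coarse a reference to distinguish between the points of $S$. We replace it by the curve $z(\tau):=\tau w+r(\tau)$, where, for $\tau\ge1$,
$$r(\tau):=\operatorname*{argmin}_{r\in\mathcal H}\ f(\tau w+r)+ce^{-\delta\tau}H(\tau w+r)+e^{-\eta\tau}\Big(\mu\langle w,r\rangle+\frac{\|r\|^2}{2\tau^2}\Big). \tag{21}$$
The optimality condition provides $p(\tau)\in\partial H(z(\tau))$ with
$$\nabla f(z(\tau))+ce^{-\delta\tau}p(\tau)=g(\tau):=-e^{-\eta\tau}\big(\mu w+\tau^{-2}r(\tau)\big). \tag{22}$$
In particular, $r(\tau)$ lies in the finite-dimensional space spanned by $w$, the $a_i$ and the $p_j$. We fix orthonormal coordinates on this space. The selection rule enters only through the next lemma.

**Lemma 4.1.** *We have $\|r(\tau)\|=\mathcal O(\ln\tau)$ as $\tau\to+\infty$. If $\delta<\eta$, and either $S$ is a singleton or no margin of $\bar w$ equals $\eta/\delta$, then $\|r(\tau)\|=\mathcal O(1)$.*

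*Proof.* Compare the minimizer in (21) with $r=0$. We have $f(\tau w)\le f(0)$ and $H(\tau w)=\mathcal O(\tau)$. Moreover, $H$ is bounded below, and the last bracket in (21) is at least $-C\tau^2$. Hence $f(z(\tau))$ is bounded, and so is the argument of each logarithm in (3). Therefore
$$-\nabla f(z(\tau))=\sum_{i\in I}q_ia_i,\qquad C^{-1}\le q_i\,e^{\tau\langle a_i,w\rangle+\langle a_i,r(\tau)\rangle}\le C. \tag{23}$$
By Lemma A.1, $\langle a_i,r(\tau)\rangle=\langle a_i,z(\tau)\rangle$ is bounded for $i\in I_0$.

Consider any sequence $\tau\to+\infty$ along which $\|r\|\to+\infty$ and $r/\|r\|\to d$. The estimates below hold eventually along this sequence. We have $\langle a_i,d\rangle=0$ for $i\in I_0$. With the convention $\min\emptyset=+\infty$, define
$$\theta^+:=\min\{\langle a_i,w\rangle:\langle a_i,d\rangle>0\},\qquad\theta^-:=\min\{\langle a_i,w\rangle:\langle a_i,d\rangle<0\}.$$
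Both numbers are at least $\sigma$.

Suppose that $H_j(z(\tau))=H(z(\tau))$ and $\langle p_l,w\rangle=N(w)$. Then
$$0\le(H_j-H_l)(z(\tau))\le\langle p_j-p_l,r\rangle+C,$$
which eventually forces $\langle p_j,d\rangle\ge\langle p_l,d\rangle$. Thus $\langle p(\tau),d\rangle$ is at least the directional derivative $N'(w;d)$.

Choose $a>0$ smaller than every nonzero $|\langle a_i,d\rangle|$, and put $\Lambda:=e^{a\|r\|}\to+\infty$. Taking the inner product of (22) with $d$, and using (23) and $\langle r,d\rangle\ge1$, we obtain
$$\Lambda e^{-\theta^-\tau}+cN'(w;d)\,e^{-\delta\tau}+\big(\mu\langle w,d\rangle+\tau^{-2}\big)e^{-\eta\tau}\le\Lambda^{-1}e^{-\theta^+\tau}. \tag{24}$$
After multiplication by $e^{\sigma\tau}$, all terms except the first are bounded. Hence $\theta^->\sigma$, and so $w+td\in\sigma K$ for small $t>0$.

*Case $\delta\ge\eta$.* The optimality of $w_\kappa$ gives $\mu\langle w,d\rangle+cN'(w;d)\ge0$ if $\delta=\eta$, and $\langle w,d\rangle\ge0$ if $\delta>\eta$. In either case, multiplying (24) by $e^{\eta\tau}$ gives $\Lambda\le2\tau^2$.

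*Case $\delta<\eta$.* Multiplying (24) by $e^{\delta\tau}$ and passing to the limit gives $N'(w;d)\le0$. Since $N$ is polyhedral and $w$ minimizes it on $\delta K$, we conclude that $N'(w;d)=0$ and that $w+td\in\delta S$ for small $t>0$. In particular, $S$ is not a singleton.

The second term in (24) thus vanishes. It follows that $\theta^->\min\{\theta^+,\eta\}$, since otherwise the first term would dominate the remaining ones.

Suppose that $\theta^+<\eta$, so that $\theta^->\theta^+$. Passing from $w$ to $w+td$ with small $t>0$ leaves every margin below $\theta^+$ unchanged, and keeps every margin above $\theta^+$ above that value. No margin equal to $\theta^+$ decreases, and at least one increases. So the sorted list of margins, truncated at $\eta$, increases lexicographically. This contradicts $w\in\delta S_{\eta/\delta}$.

Hence $\theta^+\ge\eta$ and $\theta^->\eta$. The margins of $w$ and $w+td$ then agree after truncation at $\eta$, so $w+td\in\delta S_{\eta/\delta}$ for small $t>0$. Since $w$ has minimal norm in this set, $\langle w,d\rangle\ge0$. Now (24) gives
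$$\Lambda\le\tau^2e^{-(\theta^+-\eta)\tau}.$$
As $\Lambda\to+\infty$, this forces $\theta^+=\eta$, so some margin of $\bar w$ equals $\eta/\delta$. It also gives $\Lambda\le\tau^2$.

In both cases, $\|r\|=\mathcal O(\ln\tau)$ along the sequence. Under the additional hypotheses, no such sequence exists. Both claims follow by compactness of the unit sphere. ∎

We now use (10) with $z_{k+1}:=z(\tau_k)$, $g_k:=g(\tau_k)$ and $\psi_k:=\Psi_k(z_{k+1})$. By (22), $g_k\in\partial\Psi_k(z_{k+1})$, so $D_k\ge0$. The curve $r$ is definable in the sense of Lemma A.2, because it is the unique minimizer of a definable family of functions.

**Lemma 4.2.** *We have $\|m_k\|+\|g_k\|=\mathcal O(k^{-\eta})$ and*
$$\sum_{j=k_0}^{k-1}j^{\eta-1}\|e_j\|\le C\big(1+\|r(\tau_{k-1})\|\big). \tag{25}$$
*For Algorithm 2, condition (11) holds with $b_k=Ck^{-1-\delta}$.*

*Proof.* By Lemmas 4.1 and A.2, the coordinates of $r$, $r'$ and $r''$ are eventually monotone, and $r',r''\to0$. Hence $\varrho:=\|r'\|+\|r''\|$ is eventually nonincreasing, and $\int_T^\tau\varrho\le C(1+\|r(\tau)\|)$ for a large fixed $T$.

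The curve $Z(t):=z(\ln(t+\beta))$ satisfies $Z(k)=z_{k+1}$ and
$$Z'(t)=\frac{w+r'}{t+\beta},\qquad Z''(t)=\frac{r''-r'-w}{(t+\beta)^2}.$$
Write the first and second differences of $(z_k)$ as integrals of $Z'$ and $Z''$. This gives
$$\|m_k-\mu k^{-\eta}w\|\le Ck^{-\eta}\big(\varrho(\tau_{k-2})+k^{-1}\big).$$
Together with (22) and Lemma 4.1, it proves the first claim, as well as
$$k^{\eta-1}\|e_k\|\le C\Big(\frac{\varrho(\tau_{k-2})}k+\frac1{k^2}+\frac{\ln\ln k}{k\ln^2k}\Big).$$
The last two terms are summable. Comparing the sum of the first term with $\int\varrho$ proves (25).

Now let $\eta=2$. By Lemma A.2, we can choose definable weights $\pi_j(\tau)\ge0$ with
$$\sum_j\pi_j(\tau)=ce^{-\delta\tau},\qquad\sum_j\pi_j(\tau)p_j=ce^{-\delta\tau}p(\tau),\qquad\pi_j(\tau)R_j(z(\tau))=0,$$
where $R_j:=H-H_j\ge0$. Then $D_k(u)=Q_k(u)+\sum_j\pi_j(\tau_k)R_j(z_{k+1}+u)$, with
$$Q_k(u):=f(z_{k+1}+u)-f(z_{k+1})-\langle\nabla f(z_{k+1}),u\rangle.$$
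We verify (11) for the two parts separately.

*The inner part.* Adjoin to a block $B$ a new index $0$ with $a_0:=0$. Let $P(\tau)$ be the probability vector proportional to $(e^{-\langle a_i,z(\tau)\rangle})_{i\in B\cup\{0\}}$. The block contributes $\frac1n\mathcal J_u(P(\tau_k))$ to $Q_k(u)$, where
$$\mathcal J_u(P):=\ln\Big(\sum_iP_ie^{-\langle a_i,u\rangle}\Big)+\sum_iP_i\langle a_i,u\rangle.$$
This function is concave and nonnegative on the simplex. If $P\ge tP'$ with $0<t<1$, then $P=tP'+(1-t)P''$ for a probability vector $P''$, and so $\mathcal J_u(P)\ge t\mathcal J_u(P')$. This comparison is due to Dragomir [9].

Let $a:=(\lambda-2)/2$. Each function $e^{-a\tau}P_i(\tau)$ is definable, positive and tends to zero, so it is eventually decreasing. The comparison therefore gives $Q_k\le e^{a(\tau_k-\tau_{k-1})}Q_{k-1}$. Since $Q_k$ is convex and $Q_k(0)=0$, (9) yields
$$t_{k+1}^2Q_k(\omega_ku)\le t_{k+1}^2\omega_kQ_k(u)\le t_k^2Q_{k-1}(u).$$

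*The outer part.* Each $\pi_j$ is definable, nonnegative and tends to zero, so it is eventually nonincreasing. By (16), it suffices to prove $R_j(\zeta_k)\le Ck^{-2}$ for those $j$ whose weight is eventually positive.

Fix such a $j$ and any $l\in J$. The definable function $\phi(\tau):=(H_j-H_l)(z(\tau))$ is eventually nonnegative. Since $H_j-H_l$ is affine,
$$(H_j-H_l)(\zeta_k)=t_{k+1}\big(\phi(\tau_k)-\omega_k\phi(\tau_{k-1})\big). \tag{26}$$
The function $\chi(\tau):=e^{2\tau}\phi(\tau)$ is eventually monotone. If it is nondecreasing, then $\lambda>2$ gives
$$\phi(\tau_k)\ge\Big(1-\frac1{k+\beta}\Big)^2\phi(\tau_{k-1})\ge\omega_k\phi(\tau_{k-1}),$$
so (26) is nonnegative. If it is nonincreasing, then it is bounded and $\chi'\to0$. In that case $\phi'=\mathcal O(e^{-2\tau})$, so (26) is at least $t_{k+1}(\phi(\tau_k)-\phi(\tau_{k-1}))\ge-Ck^{-2}$. Since $R_j=\max_l(H_l-H_j)$, the proof is complete. ∎

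**Theorem 4.3.** *Let $F$ be given by (3) with $I_+\ne\emptyset$, and let $H$ be polyhedral. Let $(x_k)$ be generated by Algorithm 1 or Algorithm 2.*

- *Case $\delta>\eta$: $x_k=\eta\ln(k)\,w_0+\mathcal O(\ln\ln k)$.*
- *Case $\delta=\eta$: $x_k=\eta\ln(k)\,w_\kappa+\mathcal O(\ln\ln k)$, where $\kappa=c/(\eta\mu)$.*
- *Case $\delta<\eta$: $x_k=\delta\ln(k)\,\hat w_{\eta/\delta}+\mathcal O(\ln\ln k)$. The remainder is $\mathcal O(1)$ if $S$ is a singleton, or if no margin of $\hat w_{\eta/\delta}$ equals $\eta/\delta$.*

*Proof.* We have $z_k=\ln(k)w+r(\tau_{k-1})+o(1)$. By Lemma 4.1, it suffices to show that $\|u_k\|\le C(1+\|r(\tau_{k-1})\|)$. For Algorithm 2, this follows from Lemmas 2.1 and 4.2.

For Algorithm 1, put $\Phi_k:=f+\varepsilon_kh$. The inclusion $g_k\in\partial\Psi_k(z_{k+1})$ can be written as
$$z_{k+1}=\operatorname{prox}_{s\varepsilon_k\hat h}\big(z_k+se_k-s\nabla\Phi_k(z_{k+1})\big).$$
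The proximity operator is nonexpansive, and so is $\mathrm{Id}-s\nabla\Phi_k$ once $sL_k\le2$. Hence
$$\|u_{k+1}\|\le\|u_k\|+s\|e_k\|+s\|\nabla f(z_{k+1})-\nabla f(z_k)\|+s\varepsilon_kL_{\nabla h}\|z_{k+1}-z_k\|.$$
The last term is $\mathcal O(k^{-1-\delta})$. The term before it is summable by Lemma A.2, because $\tau\mapsto\nabla f(z(\tau))$ is a bounded definable curve. Summing and using (25) completes the proof. ∎

## 5 Discussion

All examples below use singleton blocks and $h=0$. Superscripts in parentheses denote coordinates.

**The constants matter at the critical exponent.** Take one sample $a_1=(2,1)$ and $H=\|\cdot\|_1$. Then $S=\{(\frac12,0)\}$, while
$$w_\kappa=\tfrac15(2+\kappa,\,1-2\kappa)\quad\text{for }\kappa\le\tfrac12,\qquad\qquad w_\kappa=(\tfrac12,0)\quad\text{for }\kappa\ge\tfrac12.$$
At $\delta=\eta$, Algorithm 1 therefore finds the sparse classifier if and only if $cs\ge\frac12$. Algorithm 2 finds it if and only if $cs\ge\alpha-1$. The convergence theorems of [5] have no such threshold. In the setting of Theorem 4.3, a finite threshold always exists, since exact regularization of linear programs [11] gives $w_\kappa\in S$ for all large $\kappa$.

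**Slow decay need not follow the Tikhonov path.** Take $a_1=(1,1)$, $a_2=(2,0)$ and $H=\|\cdot\|_1$. Then $S=\{(t,1-t):\frac12\le t\le1\}$, and the margins on $S$ are $1$ and $2t$. For $\delta<\eta$, Theorem 4.3 selects
$$t=\min\Big\{1,\frac\eta{2\delta}\Big\}.$$
Every minimizer of $F+\varepsilon H$ lies on the first axis, because replacing a point $x$ off this axis by $(\|x\|_1,0)$ lowers $F$ and preserves $H$. For $\eta/2<\delta<\eta$, the iterates thus have a different limit direction from the Tikhonov path, and that direction varies continuously with $\delta$.

**Polyhedrality cannot be dropped.** For $\delta=\eta$, Theorem 3.1 gives a limit direction for every continuous norm. This fails for all slower decay rates. We will use that, for Algorithm 2,
$$C^{-1}(m/k)^\alpha\le\prod_{i=m}^{k-1}\alpha_i\le C(m/k)^\alpha\qquad\text{for }k\ge m\ge k_0. \tag{27}$$

**Proposition 5.1.** *There are a logistic loss $F$ and a norm $H$ on $\mathbb R^3$ with the following property. For both algorithms, all admissible parameters with $\delta<\eta$, and all starting points, the sequence $x_k/(\delta\ln k)$ has the two cluster points $(1,0,1)$ and $(1,0,-1)$.*

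*Proof.* Take $a_1=(1,0,0)$, $a_2=a_3=(0,1,0)$ and $a_4=(0,-1,0)$. For $j\ge2$, let $d_j:=1/j!$ and $p_j:=(1-2d_j^2,\ d_j,\ (-1)^jd_j^2)$. Define the norm
$$H(x):=\max\Big\{|x^{(1)}|,\ |x^{(3)}|,\ \sup_{j\ge2}|\langle p_j,x\rangle|\Big\}.$$
Then $K=\{u:u^{(1)}\ge1,\ u^{(2)}=0\}$, $N_*=1$ and $S=\{(1,0,v):|v|\le1\}$.

Theorem 3.1 gives $x_k^{(1)}=\delta\ln k+\mathcal O(1)$ and $|x_k^{(3)}|\le\delta\ln k+\mathcal O(1)$. It also gives $\Delta(x_k)\to0$, which forces $x_k^{(2)}\to\ln2$, the minimizer of $2\ln(1+e^{-t})+\ln(1+e^t)$. Writing $x_k=x_k^{(1)}(1,X_k,Y_k)$, we get $X_k\sim\ln2/(\delta\ln k)$ and $\limsup|Y_k|\le1$.

Let $k_j:=\lceil2^{1/(12\delta d_j)}\rceil$ and $n_j:=k_j^2$. For large $j$ and $k_j\le k\le n_j$, we have $4d_j\le X_k\le16d_j$ and $|Y_k|\le\frac32$. The numbers
$$\langle p_l,(1,X_k,Y_k)\rangle=1+d_lX_k-d_l^2\big(2-(-1)^lY_k\big)$$
are then all positive. They are at most $1$ for $l<j$, at least $1+d_j^2/2$ for $l=j$, and at most $1+d_j^2/4$ for $l>j$. Hence $H(x)=\max\{\langle p_j,x\rangle,|x^{(3)}|\}$ near $x_k$.

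Suppose that $Y_k\ge-1$ for all large $k$, and let $j$ be large and even. For $k_j\le k\le n_j$, the set $\partial H(x_k)$ then lies in the segment joining $p_j$ and $(0,0,1)$. Since $F$ does not depend on $x^{(3)}$, the increments $V_k:=x_k^{(3)}-x_{k-1}^{(3)}$ satisfy
$$V_{k+1}\le\alpha_kV_k-s\varepsilon_kd_j^2\qquad\text{for }k_j\le k<n_j.$$
Here $d_j\ge1/(C\ln n_j)$ and $V_{k_j}=\mathcal O(\ln n_j)$. We deduce that
$$V_k\le-\frac{n_j^{\eta-1-\delta}}{C\ln^2n_j}\qquad\text{for }n_j/2\le k\le n_j.$$
For $\eta=1$ this is immediate. For $\eta=2$ it follows from (27), since the initial increment contributes only $\mathcal O(n_j^{-\alpha/2}\ln n_j)$ and $\alpha/2>1>\delta-1$.

Summing shows that $x^{(3)}_k$ drops by at least $n_j^{\eta-\delta}/(C\ln^2n_j)$ on this range. This contradicts $x_k^{(3)}=\mathcal O(\ln k)$. Thus $Y_k<-1$ infinitely often. The same argument with odd $j$ shows that $Y_k>1$ infinitely often. Since $\limsup|Y_k|\le1$, the claim follows. ∎

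**The remainder in Theorem 4.3 is optimal.** Fix either algorithm and any $\delta>0$. Take $a_1=(1,0)$, $a_2=(\eta/\sigma,1)$ and $H(x)=|x^{(1)}|$. In all three cases, the selected vector is $\bar w=(1,0)$.

Suppose that the remainder were $o(\ln\ln k)$. Then $\langle a_2,y_k\rangle=\eta\ln k+o(\ln\ln k)$, and the increments $V_k:=x_k^{(2)}-x_{k-1}^{(2)}$ would satisfy
$$V_{k+1}=\alpha_kV_k+\frac s{2(1+e^{\langle a_2,y_k\rangle})}\ge\alpha_kV_k+\frac1{k^\eta\sqrt{\ln k}}.$$
Using (27) when $\eta=2$, we would get $V_k\ge1/(Ck\sqrt{\ln k})$. Hence $x_k^{(2)}\ge\sqrt{\ln k}/C$, a contradiction. We make no optimality claim for the bounds in the case $\delta\ge\eta$ of Theorem 3.1.

**The logistic regression experiment.** Section 5.2 of [5] uses $H=\|\cdot\|_1$, with $\delta=0.95$ for Algorithm 1 and $\delta=1.9$ for Algorithm 2. The ratio $\eta/\delta$ is the same for both, so on separable data they select the same $\ell^1$ maximum-margin classifier. Their inner residuals have the exact order $k^{-\delta}$. Their outer values diverge like $\delta N_*\ln k$, those of Algorithm 2 twice as fast as those of Algorithm 1. These expansions are in $\ln k$, so they need not be visible after a practical number of iterations.

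## A Auxiliary results

The decomposition in the next proof is classical; see [1, 13].

**Lemma A.1.** *Let $f$ be given by (3). Then $|\langle a_i,x\rangle|\le Cf(x)$ for all $i\in I_0$ and $x\in\mathcal H$. If $I_+=\emptyset$, then $f$ has a minimizer. Otherwise, $f$ satisfies Assumption 1 with the set (4) and has no minimizer.*

*Proof.* Adding and rescaling the vectors that appear in the definition of $I_+$ gives a point $u^\circ\in K$. Let $\Pi$ be the orthogonal projection onto $W:=\operatorname{span}\{a_i:i\in I_0\}$. Let $f_0$ be obtained from (3) by deleting the exponentials with $i\in I_+$. Then $f_0=f_0\circ\Pi$ and
$$f_0\le f\le f_0+\sum_{i\in I_+}e^{-\langle a_i,\cdot\rangle}. \tag{28}$$

Suppose that $v\in W$ satisfies $\langle a_i,v\rangle\ge0$ for all $i\in I_0$. For large $t$, all margins of $v+tu^\circ$ are nonnegative. By the definition of $I_0$, we get $\langle a_i,v\rangle=0$ for all $i\in I_0$, so $v=0$. By compactness, every nonzero $v\in W$ therefore has some $i\in I_0$ with $-\langle a_i,v\rangle\ge\|v\|/C$. Hence
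$$\|\Pi x\|\le Cf_0(x)\le Cf(x). \tag{29}$$
This proves the first claim and shows that $f_0$ has a minimizer $\bar x$, which settles the case $I_+=\emptyset$. By (28), $\inf f=f_0(\bar x)$ and the first inequality in (6) holds.

Now let $i\in I_+$. Let $Z$ and $Z_0$ be the arguments of the logarithm for the block containing $i$, in $f(x)$ and $f_0(x)$ respectively. Since $Z\le e^{nf(x)}$,
$$n\Delta(x)\ge n\big(f(x)-f_0(x)\big)\ge\ln\frac Z{Z_0}\ge\frac{Z-Z_0}Z\ge e^{-\langle a_i,x\rangle-nf(x)}.$$
In particular $\Delta>0$, so $f$ has no minimizer. Moreover, for $\tau\ge1$,
$$\tau-\langle a_i,x\rangle\le\ln\big(ne^\tau\Delta(x)\big)+nf(x)\le C\big(1+e^\tau\Delta(x)\big).$$
Together with (29), this shows that $x-\Pi x+C(1+e^\tau\Delta(x))u^\circ\in\tau K$ for a large enough $C$. The second inequality in (6) follows. ∎

We call a set or map *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal by Wilkie's theorem [26]. We use the following standard consequences; see [10, Chapters 3, 6 and 7].

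**Lemma A.2.** *A definable real function on a half-line $(T,+\infty)$ is eventually monotone and continuously differentiable, and its derivative is definable. A definable family of nonempty sets admits a definable selection.*

*In particular, a definable function that is $o(\tau)$ has derivative tending to zero, and a bounded definable curve has finite length on some half-line.*

## References

[1] A. Albert, J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71 (1984).

[2] H. Attouch, R. Cominetti. A dynamical approach to convex minimization coupling approximation with the steepest descent method. *J. Differential Equations* 128 (1996).

[3] H. Attouch, M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* 248 (2010).

[4] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).

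[5] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389.

[6] R. I. Boţ, E. Chenchene, D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.

[7] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* 15 (2005).

[8] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* 67 (1994).

[9] S. S. Dragomir. Bounds for the normalised Jensen functional. *Bull. Austral. Math. Soc.* 74 (2006).

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] M. P. Friedlander, P. Tseng. Exact regularization of convex programs. *SIAM J. Optim.* 18 (2007).

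[12] Z. Ji, M. Dudík, R. E. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. arXiv:2006.11226.

[13] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.

[14] P. Latafat, A. Themelis, S. Villa, P. Patrinos. On the convergence of proximal gradient methods for convex simple bilevel optimization. arXiv:2305.03559.

[15] R. Merchav, S. Sabach, M. Teboulle. Dynamic FISTA for convex composite bi-level optimization. arXiv:2407.21221.

[16] D. Molitor, D. Needell, R. Ward. Bias of homotopic gradient descent for the hinge loss. arXiv:1907.11746.

[17] M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. arXiv:1905.07325.

[18] S. Rosset, J. Zhu, T. Hastie. Boosting as a regularized path to a maximum margin classifier. *J. Mach. Learn. Res.* 5 (2004).

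[19] K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.

[20] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *Advances in Neural Information Processing Systems* 24 (2011).

[21] S. Shtern, A. Taiwo. On the convergence rates of iterative regularization algorithms for composite bilevel optimization. arXiv:2506.16382.

[22] M. Solodov. An explicit descent method for bilevel convex optimization. *J. Convex Anal.* 14 (2007).

[23] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.* 19 (2018).

[24] B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, T.-Y. Liu. Does momentum change the implicit regularization on separable data? arXiv:2110.03891.

[25] G. Wang, R. Hanashiro, E. Guha, J. Abernethy. On accelerated perceptrons and beyond. arXiv:2210.09371.

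[26] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).

[27] W. H. Wolberg, W. N. Street, O. L. Mangasarian. Breast Cancer Wisconsin (Diagnostic), data set and documentation. UCI Machine Learning Repository, 1995.

[28] H. Zou, T. Hastie. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. Ser. B* 67 (2005).
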